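# Inference for composite birth mechanisms under unknown selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study birth-death processes with composite birth rates when the observed trajectory has been selected by an unknown rule. The rule may depend arbitrarily on survival, on the peak, on the total number of births, and on the population curve along a time grid. We show that the ratios of the birth intensities remain identifiable, and that nothing else does.

For the SIS epidemic we construct a test for higher-order transmission of any order. It has exact level and is unbiased for every population size, horizon and selection rule. We also give an estimator of the ratios whose asymptotic normality holds uniformly over selection rules. By contrast, a simple alarm rule makes the Wald test based on survival conditioning reject a true pairwise model with probability close to one.

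Finally, we compute the cost of this protection for triadic transmission. Our test is asymptotically optimal among tests that are valid under every rule. In a large non-critical population it needs exactly twice the observation time of the Wald test, provided that each grid interval contains many infections.

## 1 Introduction

Group interactions can change the behaviour of a contagion qualitatively [1], so it matters whether they can be detected in data. Such evidence is fragile. For example, heterogeneous transmission can make a simple contagion look complex [2, 3].

Another source of error is the way in which an outbreak comes to be recorded. Lalovic, Georgiou and Kiss [4] showed that several birth mechanisms can be separated using one aggregate trajectory selected for survival. They work under the $Q$-process and obtain asymptotically normal estimators and a Wald test for a single mechanism. Survival has also been corrected for in branching processes [5, 6]. In all of this work the selection rule is known. In practice, an outbreak may be studied because it was large, because it stayed above an alarm level, or because its curve looked unusual.

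This article asks what can be learned about the mechanisms **when we do not know why the trajectory was recorded**. Our starting point is that survival conditioning multiplies the rates of $k\to k+1$ and $k+1\to k$ by reciprocal factors, so their product is unchanged. The same product governs the number of round trips between two neighbouring states once the times spent in them are given. These round trips carry information that a very large class of selection rules cannot distort.

Several ingredients are known. Products of rates along cycles are invariants of the bridges of a Markov chain [7]. The joint density of occupation times and crossing counts is given by Huang, Kious, Sidoravicius and Tarrès [8], and the resulting Bessel laws on trees appear in Li and Zheng [9]. Exact conditional tests for discrete-time chains were developed in [10]. Our normal approximation is a quantitative limit theorem for rejective sampling, a subject that goes back to Hájek [11]. The closest statistical analogue is the estimability of odds ratios under case-control sampling [12]. We know of no earlier use of crossing counts to remove an unknown selection of trajectories.

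We make two contributions. First, we determine what is identifiable under unknown selection, and provide an exact test and an estimator. Neither requires ergodicity or an eigenvector calculation. The test treats all higher orders jointly, a problem left open in [4]. Second, we prove that the test is optimal and find the cost of not knowing the rule.

Section 2 describes the model and the main results. Section 3 derives the selection-free likelihood, and Section 4 constructs the test. Section 5 states the asymptotic results, which are proved in the appendices. Section 6 discusses limitations.

## 2 Model and main results

### 2.1 Running example: the simplicial SIS epidemic

In the simplicial SIS epidemic on the complete hypergraph with $N$ individuals, the number of infected individuals has birth and death rates
$$\lambda_k=\sum_{i=1}^K\beta_i\binom ki(N-k),\qquad \mu_k=\mu k,$$
where $\beta_1,\mu>0$ and $\beta_2,\dots,\beta_K\ge0$. Transmission is *pairwise* if $\beta_2=\dots=\beta_K=0$. For $K=2$ we write $\rho=\beta_2/\beta_1$.

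### 2.2 Composite birth-death model and the $Q$-process

More generally, let $X$ be a birth-death process on $\{0,\dots,N\}$, with $N\ge3$ and a fixed initial state $X_0\ge1$. Its rates are
$$\lambda_k=\beta^\top f(k),\qquad \mu_k=\mu\, r(k),$$
where $f=(f_1,\dots,f_K)$ and $r$ are known. We assume that $\lambda_0=\lambda_N=\mu_0=0$ and that all other rates are positive. The path is observed continuously on $[0,T]$, with births unmarked. Its law is $\mathbb P_\theta$, where $\theta=(\beta,\mu)$.

Let $Q^+$ be the generator restricted to $\{1,\dots,N\}$. Write $-\delta$ for its principal eigenvalue and $h$ for the positive right eigenvector, with $h_0=0$. The $Q$-process has law $d\widetilde{\mathbb P}_\theta=e^{\delta T}(h_{X_T}/h_{X_0})\,d\mathbb P_\theta$. It is an ergodic birth-death chain with rates $\tilde\lambda_k=\lambda_kh_{k+1}/h_k$ and $\tilde\mu_k=\mu_kh_{k-1}/h_k$, which satisfy
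$$\tilde\lambda_k\tilde\mu_{k+1}=\lambda_k\mu_{k+1},\qquad \tilde\lambda_k+\tilde\mu_k=\lambda_k+\mu_k-\delta. \tag{2.1}$$
We denote its generator by $\widetilde{\mathcal L}$ and its invariant law by $\tilde\pi$. The stationary flux from $k$ to $k+1$ is $J_k=\tilde\pi_k\tilde\lambda_k=\tilde\pi_{k+1}\tilde\mu_{k+1}$.

### 2.3 Selection rules

Fix a grid $0=t_0<\dots<t_B=T$, whose intervals we call *blocks*. A single block is allowed. Let $T_{jk}$ be the time spent in state $k$ during block $j$, and let $N_T^{(+)}$ be the total number of births. Define
$$\mathcal S^\circ=\big((X_{t_j})_j,\ (T_{jk})_{j,k}\big),\qquad \mathcal S=\big(\mathcal S^\circ,N_T^{(+)}\big).$$
We call $\mathcal S$ the *profile*. A *selection rule* is any measurable function $w(\mathcal S)\ge0$ with $0<\mathbb E_\theta w<\infty$. It may depend on $\theta$. The recorded trajectory has law
$$d\mathbb P_\theta^w=\frac{w(\mathcal S)}{\mathbb E_\theta w}\,d\mathbb P_\theta .$$

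**Example 2.1.** Survival corresponds to $w=\mathbf 1_{\{X_T>0\}}$, and the $Q$-process to $w=h_{X_T}$. The class also contains thresholds on the peak or on the number of cases, detection at a prevalence-dependent hazard, and any decision based on the prevalence at the grid times.

A test is *selection-proof* at level $\alpha$ if its rejection probability is at most $\alpha$ for every null parameter and every rule. Taking $w$ to be an indicator shows that this is equivalent to having conditional level $\alpha$ given $\mathcal S$.

### 2.4 Main results

1. The vector $\beta$ is identifiable up to a scalar, and nothing more is identifiable (Corollary 3.2).
2. Pairwise transmission admits an exact, unbiased, selection-proof test against all higher orders (Theorem 4.1).
3. The ratios $\beta_i/\beta_1$ admit an estimator that is asymptotically normal under arbitrary selection, whenever the recorded profile is informative (Theorems 5.1 and 5.2).
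4. For $K=2$, the test is asymptotically most powerful among selection-proof tests. Its efficiency relative to the Wald test of [4] tends to $1/2$ in large non-critical populations, provided blocks contain many infections (Theorems 5.3 and 5.4). The Wald test itself is not selection-proof (Proposition 5.5).

## 3 Crossing counts and the selection-free likelihood

For $1\le k<N$, *edge* $k$ is the pair $\{k,k+1\}$. Let $C_{jk}$ be the number of jumps across it, in either direction, during block $j$. When $C_{jk}\ge1$, write
$$C_{jk}=2M_{jk}+1+\nu_{jk},\qquad M_{jk}\in\{0,1,\dots\},\quad \nu_{jk}\in\{0,1\}.$$
When $C_{jk}=0$, put $M_{jk}=0$ and $\nu_{jk}=1$.

The endpoints of the block determine $\nu_{jk}$, and almost surely $C_{jk}\ge1$ if and only if $T_{jk}T_{j,k+1}>0$. The number of births from $k$ in the block is $M_{jk}$ or $M_{jk}+1$, and $\mathcal S^\circ$ determines which. Hence, with $M_k=\sum_jM_{jk}$, the total $m=\sum_kM_k$ is a function of $\mathcal S$.

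An edge is *active* if it is crossed at least once. In formulas conditional on the profile, $k$ ranges over active edges. Define
$$F_\nu(z)=\sum_{n\ge0}\frac{z^n}{n!\,(n+\nu)!},\qquad A_k(z)=\prod_{j=1}^BF_{\nu_{jk}}\big(z\,r(k+1)T_{jk}T_{j,k+1}\big)=\sum_{n\ge0}a_k(n)z^n .$$
These functions depend only on the data. For $z=(z_k)$, let $\Pi_z$ be the law of independent variables with mass functions $a_k(n)z_k^n/A_k(z_k)$.

**Theorem 3.1 (Selection-free likelihood).** Under $\mathbb P_\theta$, the law of $M=(M_k)$ given $\mathcal S^\circ$ is $\Pi_z$ with $z_k=\mu\lambda_k$. For every selection rule $w$,
$$\mathbb P^w_\theta(M=n\mid\mathcal S)\ \propto\ \mathbf 1_{\{\sum_kn_k=m\}}\prod_ka_k(n_k)\,\big(\beta^\top f(k)\big)^{n_k}. \tag{3.1}$$
This law does not depend on $w$, on $\mu$, or on the scale of $\beta$.

*Proof.* The first assertion is the path count of [8, Proposition 2.1], which we repeat for our rates. Blocks are independent given their endpoints, so consider one block, ending at $y$. For each visited state $k$, let $U_k$ and $D_k$ count the upward and downward exits, and let $T_k$ be the occupation time.

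A sequence of jumps is specified by the order of the exits at each state. The only constraint is that the last exit from each $k\ne y$ points towards $y$. Indeed, a walk following such lists can stop only at $y$, and induction outwards from $y$ shows that it has then exhausted every list.

State $k$ is visited $n_k=U_k+D_k+\mathbf 1_{\{k=y\}}$ times. The number of admissible orders at $k$ is
$$\frac{(n_k-1)!}{(U_k-\mathbf 1_{\{k<y\}})!\,(D_k-\mathbf 1_{\{k>y\}})!},$$
and the holding times contribute the volume $T_k^{n_k-1}/(n_k-1)!$. The joint density of counts and occupation times is therefore
$$\prod_k\frac{(\lambda_kT_k)^{U_k}(\mu_kT_k)^{D_k}e^{-(\lambda_k+\mu_k)T_k}}{(U_k-\mathbf 1_{\{k<y\}})!\,(D_k-\mathbf 1_{\{k>y\}})!}\ \prod_{k\ne y}\frac{dT_k}{T_k}.$$
Group $U_k$ with $D_{k+1}$. Up to a function of $\mathcal S^\circ$, edge $k$ contributes
$$\frac{(\lambda_k\mu_{k+1}T_kT_{k+1})^{M_{jk}}}{M_{jk}!\,(M_{jk}+\nu_{jk})!}.$$
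Thus the $M_{jk}$ are conditionally independent with these weights, which proves the first assertion.

Conditioning further on $N_T^{(+)}$ fixes $m$. Reweighting by $w(\mathcal S)$ does not change conditional laws given $\mathcal S$. This proves (3.1). ∎

**Corollary 3.2 (What is identifiable).**

(i) Suppose that $\beta'$ is a positive multiple of $\beta$, and let $\mu,\mu'$ be arbitrary. For every rule $w$ there is a rule $w'$ with $\mathbb P_\theta^w=\mathbb P_{\theta'}^{w'}$.

(ii) Conversely, suppose that $\mathbb P_\theta^w=\mathbb P_{\theta'}^{w'}$. Assume that, with positive probability, $m\ge1$ and the vectors $f(k)$ on active edges span $\mathbb R^K$. Then $\beta'$ is a positive multiple of $\beta$.

*Proof.* In (i), the ratio $d\mathbb P_\theta/d\mathbb P_{\theta'}$ depends only on the occupation times and the total numbers of births and deaths. It is therefore a function of $\mathcal S$, and we take $w'=w\,d\mathbb P_\theta/d\mathbb P_{\theta'}$.

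In (ii), compare in (3.1) two vectors that differ by moving one unit from edge $l$ to edge $k$. This gives $\lambda_k/\lambda_l=\lambda'_k/\lambda'_l$ on active edges, and the spanning condition completes the proof. ∎

In the SIS model, the reproduction number is therefore lost. The share $\beta_if_i(k)/\lambda_k$ of infections due to each mechanism is retained.

## 4 An exact test for higher-order transmission

Consider the hypothesis $H_0:\beta_2=\dots=\beta_K=0$ in the SIS model, and put
$$W=\sum_kk\,M_k .$$
Up to a function of the profile, $W$ is the sum of the prevalences at which infections occurred. Under $H_0$ the law (3.1) contains no unknown parameter. The *crossing test* rejects when $W$ exceeds its conditional $(1-\alpha)$-quantile under this law, with the usual randomisation at ties.

**Theorem 4.1 (Exactness and unbiasedness).** For every $N$, $K$, $T$, grid and selection rule, the crossing test rejects with probability exactly $\alpha$ under $H_0$, and with probability at least $\alpha$ under every alternative.

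For $K=2$, the conditional law of $W$ is stochastically nondecreasing in $\rho$. Inverting its tails therefore gives confidence intervals for $\rho$ that are valid under every rule.

*Proof.* Exactness follows from (3.1). For the other claims, we show that $W$ is stochastically larger under $\lambda'$ than under $\lambda$ whenever $\lambda'_k/\lambda_k$ is nondecreasing in $k$.

The active edges form an interval. The tail sums $H_k=\sum_{l\ge k}M_l$ range over nonincreasing integer sequences from $m$ to $0$, and these form a finite distributive lattice. Each $a_k$ is log-concave, being a convolution of log-concave sequences. Hence the logarithm of the mass function $p$ in (3.1) is a sum of concave functions of the differences $H_k-H_{k+1}$. It follows that
$$p(H\vee H')\,p(H\wedge H')\ge p(H)\,p(H').$$
Under this condition, the FKG inequality [13] states that increasing functions of $H$ are nonnegatively correlated.

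By summation by parts, both $W$ and the likelihood ratio $\prod_k(\lambda_k'/\lambda_k)^{M_k}$ are increasing in $H$. This proves the ordering. It applies to every alternative, because $f_i(k)/f_1(k)=\binom{k-1}{i-1}/i$ is nondecreasing. It applies to $\rho'>\rho$, because $(2+\rho'(k-1))/(2+\rho(k-1))$ is nondecreasing. ∎

## 5 Asymptotic properties

### 5.1 Limit theorems that are uniform over selection rules

Under arbitrary selection the trajectory need not obey any law of large numbers. We therefore measure information through the recorded profile.

When $m\ge1$, let $\kappa>0$ be the unique number for which $\sum_kM_k$ has mean $m$ under $\Pi_{\kappa\lambda}$. Write $m_k$ and $\sigma_k^2$ for the mean and variance of $M_k$ under this law. Then (3.1) is $\Pi_{\kappa\lambda}$ conditioned on $\sum_kM_k=m$.

**Theorem 5.1 (Normal approximation).** There is an absolute constant $C$ with the following property. If the profile-dependent weights $c_k$ satisfy $\sum_k c_k\sigma_k^2=0$ and $\sum_k c_k^2\sigma_k^2=1$, then
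$$\sup_x\Big|\mathbb P_\theta^w\Big(\sum_kc_k(M_k-m_k)\le x\,\Big|\,\mathcal S\Big)-\Phi(x)\Big|\le C\max_k|c_k| .$$

Taking $c_k$ affine in $k$ gives a normal calibration of the crossing test.

For estimation, define the *crossing log-likelihood*
$$\ell^\times(\eta)=\sum_k\Big[M_k\log\eta^\top f(k)-\log A_k\big(\eta^\top f(k)\big)\Big]$$
on the cone where $\eta^\top f(k)>0$ for all active $k$. Its target is $\eta_0=\kappa\beta$. Put
$$g_k=\frac{f(k)}{\eta_0^\top f(k)},\qquad \Sigma=\sum_k\sigma_k^2g_kg_k^\top,\qquad \varepsilon^2=\max_kg_k^\top\Sigma^{-1}g_k,$$
with $\varepsilon=\infty$ if $m=0$ or $\Sigma$ is singular.

**Theorem 5.2 (Consistency and normality).** Consider any sequence of experiments with $K$ fixed. The population size, horizon, grid, parameter and selection rule may all vary. Suppose that $\varepsilon\to0$ in probability.

Then, with probability tending to one, $\ell^\times$ has a local maximiser $\hat\eta$ such that $\max_k|\hat\eta^\top g_k-1|\to0$ in probability. For any nonzero vectors $l$ with $l^\top\beta=0$,
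$$\frac{l^\top\hat\eta}{(l^\top\hat\Sigma^{-1}l)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1),$$
where $\hat\Sigma$ is $\Sigma$ evaluated at $\hat\eta$. If in addition $N$ is fixed and $\min_k\sigma_k\to\infty$ in probability, then $\hat\eta$ may be taken to be any global maximiser.

Choosing $l$ so that $l^\top\eta=\eta_i-(\beta_i/\beta_1)\eta_1$ gives confidence sets for $\beta_i/\beta_1$.

### 5.2 The cost of unknown selection

We now compare with a statistician who knows the rule. Take the SIS model with $K=2$, and let the data come from the $Q$-process, as in [4]. Blocks have length $\Delta$, and $T\to\infty$ through multiples of $\Delta$. We write $\Delta=\infty$ for a single block.

Let $\mathcal I$ be the Fisher information per unit time of the $Q$-process in the coordinates $(\rho,\beta_1,\mu)$, and put $I_Q=1/(\mathcal I^{-1})_{\rho\rho}$. The conditional MLE of [4] estimates $\rho$ with asymptotic variance $1/(TI_Q)$. Lemma B.1 shows that $\sigma_k^2/T$ converges to a constant $V_k>0$. Define
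$$u_k=\partial_\rho\log\lambda_k=\frac{k-1}{2+\rho(k-1)},\qquad I_\times=\min_a\sum_{k=1}^{N-1}V_k(u_k-a)^2 .$$

**Theorem 5.3 (Optimality).** Fix $N$ and $\Delta$, and let $T\to\infty$.

(i) The estimator $\hat\rho=\hat\eta_2/\hat\eta_1$ satisfies $\sqrt T(\hat\rho-\rho)\xrightarrow{\mathcal D}\mathcal N(0,1/I_\times)$.

(ii) Let $s>0$, and evaluate the informations at $\rho=0$. Against $\rho_T=s/\sqrt T$, the power of the crossing test tends to $\Phi(s\sqrt{I_\times}-z_{1-\alpha})$. No sequence of selection-proof tests at level $\alpha$ has a larger upper limit of power. The power of the Wald test of [4] tends to $\Phi(s\sqrt{I_Q}-z_{1-\alpha})$.

Thus $I_Q/I_\times$ is the factor by which the observation time must be increased.

**Theorem 5.4 (The factor two).** Let $\mu=1$, $\beta_1=b_1/N$ and $\beta_2=b_2/N^2$, with $b_1>0$ and $b_2\ge0$. Suppose that
$$q:=\max_{0\le x\le1}(1-x)(b_1+b_2x/2)\ne1 .$$
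Put $\bar J=\sum_kJ_k$, so that $\Delta\bar J$ is the mean number of infections per block, and allow $\Delta$ to depend on $N$. As $N\to\infty$,
$$\frac{I_\times}{I_Q}\longrightarrow\begin{cases}1/2,&\text{if }\Delta\bar J\to\infty,\\ 0,&\text{if }\Delta\bar J\to0.\end{cases}$$

The theorem covers the subcritical, endemic and bistable regimes. For $q>1$ we have $\bar J\asymp N$. The rule may then inspect the epidemic curve at any resolution $\Delta\gg1/N$, and the cost is still a factor of two.

The extra information used by the Wald test can be corrupted by a simple alarm rule.

**Proposition 5.5 (Selection can imitate triadic transmission).** Let $b_1>1$ and $b_2=0$, and let $N$ be large. There is a level $n$ with the following property. Record a $Q$-process trajectory only if
$$\int_0^T\mathbf 1_{\{X_t\ge n\}}\,dt>T\sum_{k\ge n}\tilde\pi_k+x\sqrt T .$$
Then the probability that the Wald test rejects $\beta_2=0$ converges as $T\to\infty$, and its limit tends to one as $x\to\infty$.

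## 6 Discussion

The composition of the birth rate can be inferred without a model of how the data were selected. Its overall scale cannot. When selection is known to be by survival alone, the methods of [4] are more efficient and also recover the scale.

Some restriction on the rule is unavoidable. A weight that may depend on the number of births from each state could equal the likelihood ratio between any two parameters, and then nothing would be identifiable.

Our methods require continuous observation and a one-dimensional Markov state, so they do not address confounding by network structure. The efficiency results concern $K=2$, and take $T\to\infty$ before $N\to\infty$. We have not determined the limiting efficiency on the critical curve $q=1$.

## Appendix A. Proofs of the uniform limit theorems

Positive constants $c,C$ may change from line to line.

**Lemma A.1.** Under $\Pi_z$, each $M_k$ is distributed as a sum of countably many independent Bernoulli variables. In particular, its third cumulant is at most its variance in absolute value. Moreover, the mean $n$ and variance $v$ of a single $M_{jk}$ given $\mathcal S^\circ$ satisfy
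$$n/2\le v\le\min\{n,\ n/2+1\}. \tag{A.1}$$

*Proof.* For $\nu\in\{0,1\}$ we have $F_\nu(z)=\prod_{l\ge1}(1+4z/j_{\nu,l}^2)$, where $j_{\nu,l}$ are the positive zeros of the Bessel function of order $\nu$ [14, §15.41]. This gives the Bernoulli representation, the cumulant bound, and $v\le n$.

For weights $z^i/(i!\,(i+\nu)!)$, shifting the index gives $v+n(n+\nu)=z$. Apply $z\partial_z$ and write $v_3$ for the third cumulant. We obtain $v_3+(2n+\nu)v=v+n(n+\nu)$. Since $|v_3|\le v$,
$$(2n+\nu-2)v\le n(n+\nu)\le(2n+\nu)v .$$
The right inequality gives $v\ge n/2$. The left inequality and $v\le n$ give $2nv\le n^2+2n$. ∎

The cumulant bound also yields
$$|\partial\log\sigma_k^2/\partial\log z_k|\le1. \tag{A.2}$$

**Proof of Theorem 5.1.** Work under $\Pi_{\kappa\lambda}$. Put $\xi_k=M_k-m_k$, $\sigma^2=\sum\sigma_k^2$ and $\epsilon=\max|c_k|$. Then $\sigma\epsilon\ge1$, and we may assume that $\epsilon$ is small.

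List all the Bernoulli summands. Summand $i$ has variance $v_i$ and centred characteristic function $\chi_i$, and it inherits the weight $c_i$ of its edge. For $|t|\le1/\epsilon$ and $|s|\le\pi$, set
$$y_i=tc_i+s,\qquad R^2=\sum_iv_iy_i^2=t^2+\sigma^2s^2,\qquad \Psi(t,s)=\prod_i\chi_i(y_i).$$
Then $|y_i|\le\min\{\pi+1,\,2\epsilon R\}$ and $\sum_i v_i|c_iy_i|\le R$.

Let $\gamma_i(y)=e^{-v_iy^2/2}$. For $|y|\le\pi+1$, the identity $|\chi_i(y)|^2=1-2v_i(1-\cos y)$ and Taylor's formula give
$$|\chi_i|,\ \gamma_i\le e^{-cv_iy^2},\qquad |\chi_i-\gamma_i|\le Cv_i|y|^3,\qquad |\chi_i'-\gamma_i'|\le Cv_iy^2,\qquad |\gamma_i'|\le v_i|y| .$$
Now telescope the products. Omitting one or two factors changes the exponential bound only by a constant. Hence
$$|\Psi-e^{-R^2/2}|+|\partial_t(\Psi-e^{-R^2/2})|\le C\epsilon(R^2+R^4)e^{-cR^2}. \tag{A.3}$$

By Fourier inversion in $s$,
$$I(t):=\frac{\sigma}{\sqrt{2\pi}}\int_{-\pi}^\pi\Psi(t,s)\,ds=\sigma\sqrt{2\pi}\ \mathbb E\Big[e^{\mathrm it\sum c_k\xi_k};\ \sum\xi_k=0\Big].$$
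By (A.3), $I(t)=(2\Phi(\pi\sigma)-1)e^{-t^2/2}+E(t)$, where $|E(t)|+|E'(t)|\le C\epsilon e^{-ct^2}$. Thus $I(0)\ge1/2$, and the conditional characteristic function satisfies
$$\Big|\frac{I(t)}{I(0)}-e^{-t^2/2}\Big|=\frac{|E(t)-E(0)e^{-t^2/2}|}{I(0)}\le C\epsilon|t|e^{-ct^2}.$$
Esseen's smoothing inequality on $[-1/\epsilon,1/\epsilon]$ completes the proof. ∎

**Lemma A.2.** If $\sigma$ exceeds an absolute constant, then for all weights $d_k$,
$$\mathbb E^w_\theta\Big[\Big(\sum_k d_k\xi_k\Big)^2\,\Big|\,\mathcal S\Big]\le C\sum_k d_k^2\sigma_k^2 .$$

*Proof.* At $t=0$, the estimate for $\Psi$ above holds with $1/\sigma$ in place of $\epsilon$. The conditioning event therefore has probability at least $c/\sigma$.

Split the Bernoulli summands into two groups, each of variance at least $\sigma^2/3$. By the bound on $|\chi_i|$ and Fourier inversion, each group total has all point masses at most $C/\sigma$. Hence the conditional law of either group has a bounded density with respect to its unconditional law. Now bound the second moment of each group's contribution separately. ∎

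**Proof of Theorem 5.2.** It suffices to argue conditionally, along profiles with $\varepsilon\to0$. Put $\mathbf c_k=\Sigma^{-1/2}g_k$. Then $|\mathbf c_k|\le\varepsilon$ and $\sum\sigma_k^2\mathbf c_k\mathbf c_k^\top$ is the identity. In particular, $\sigma\to\infty$.

For $\eta=\eta_0+\Sigma^{-1/2}a$ and $x_k=\log(1+a^\top\mathbf c_k)$,
$$\ell^\times(\eta)-\ell^\times(\eta_0)=\sum_k\big[\xi_kx_k-\Gamma_k(x_k)\big], \tag{A.4}$$
where $\Gamma_k$ is the cumulant generating function of $\xi_k$ under $\Pi_{\kappa\lambda}$. By (A.2), $\sum\Gamma_k(x_k)=|a|^2/2+o(1)$ uniformly on bounded sets.

Lemma A.2, applied coordinatewise, gives
$$\mathbb E\Big[\Big|\sum_k\xi_k\mathbf c_k^{\otimes n}\Big|^2\,\Big|\,\mathcal S\Big]\le CK\varepsilon^{2n-2},\qquad n\ge1.$$
Put $\zeta=\sum\xi_k\mathbf c_k$, which is $O_P(1)$. Expanding the logarithm shows that (A.4) equals $a^\top\zeta-|a|^2/2+o_P(1)$, uniformly on bounded sets. A maximiser over a sufficiently slowly growing ball is therefore interior with probability tending to one, and satisfies $\hat a=\zeta+o_P(1)$.

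This proves the consistency claim. By (A.2), it also shows that $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ tends to the identity.

Next let $l^\top\beta=0$, and put $c_k=l^\top\Sigma^{-1}g_k/(l^\top\Sigma^{-1}l)^{1/2}$. Then $\sum c_k^2\sigma_k^2=1$ and $|c_k|\le\varepsilon$. Since $g_k^\top\eta_0=1$, we have $\sum\sigma_k^2g_k=\Sigma\eta_0$, and hence $\sum c_k\sigma_k^2=0$. The studentised statistic equals $\sum c_k\xi_k+o_P(1)$, so Theorem 5.1 applies.

Finally, suppose that $N$ is fixed and $\min\sigma_k\to\infty$. By (A.2), $\Gamma_k(x)\ge\sigma_k^2(|x|-1+e^{-|x|})$, while $\xi_k=O_P(\sigma_k)$. Each term of (A.4) is thus bounded above by $O_P(1)$, and tends to $-\infty$ as $\sigma_k|x_k|\to\infty$. So global maximisers exist with probability tending to one and have $a=O_P(1)$. The preceding argument applies to them. ∎

## Appendix B. Proofs of the efficiency theorems

We work under the $Q$-process. For a function $y$ on edges, write $\|y\|^2=\sum_kJ_ky_k^2$, and put $I_0=\min_a\|u-a\|^2$.

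### B.1 The two informations

**Lemma B.1.** We have $\sigma_k^2/T\to V_k>0$ in probability. For $\Delta=\infty$, the limit is $V_k=J_k/2$. For finite $\Delta$, with the chain started from $\tilde\pi$,
$$V_k\le\frac{\widetilde{\mathbb E}M_{1k}}{\Delta}\le J_k,\qquad \Big|V_k-\frac{J_k}2\Big|\le\frac{\widetilde{\mathbb P}(C_{1k}\ge1)}{\Delta}. \tag{B.1}$$

*Proof.* The density of the $Q$-process depends only on $X_T$. So $M$ still has law $\Pi_{\mu\lambda}$ given $\mathcal S^\circ$. Let $m_k^\circ$ and $v_k^\circ\le m_k^\circ$ be its conditional means and variances. Then $M_k-m_k^\circ=O_P(\sqrt T)$, while $M_k/T$ has a positive limit by ergodicity. Hence $m/\sum m_k^\circ\to1$.

By (A.1), the logarithm of the total mean under $\Pi_{\kappa\lambda}$ has derivative at least $1/2$ in $\log\kappa$. Therefore $\kappa\to\mu$, and (A.2) gives $\sigma_k^2/v_k^\circ\to1$.

For one block, $m_k^\circ/T\to J_k$, so (A.1) gives $v_k^\circ/T\to J_k/2$. For finite $\Delta$, the ergodic theorem gives $V_k=\Delta^{-1}\widetilde{\mathbb E}\operatorname{Var}(M_{1k}\mid\mathcal S^\circ)$. The number of births from $k$ in the first block has mean $\Delta J_k$, and lies between $M_{1k}$ and $M_{1k}+\mathbf 1_{\{C_{1k}\ge1\}}$. Now (B.1) follows from (A.1). ∎

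Consider a parameter direction with $\partial\log\lambda_k=y_k$ and $\partial\mu=0$. Put $\phi^y=\partial\log h$ and $\psi^y_k=\phi^y_{k+1}-\phi^y_k$. The map $y\mapsto\psi^y$ is linear.

**Lemma B.2.** The matrix $\mathcal I$ is positive definite, and
$$I_Q=\tfrac12I_0+\tfrac12\min_a\|u-a+2\psi^{u-a}\|^2. \tag{B.2}$$

*Proof.* In any direction, the Fisher quadratic form is
$$\|\partial\log\tilde\lambda_k\|^2+\|\partial\log\tilde\mu_{k+1}\|^2=\tfrac12\|\partial\log(\lambda_k\mu_{k+1})\|^2+\tfrac12\|\partial\log(\tilde\pi_{k+1}/\tilde\pi_k)\|^2 .$$
Use the coordinates $\rho$, $\log(\beta_1\mu)$ and $\log(\beta_1/\mu)$. The products $\lambda_k\mu_{k+1}$ do not involve the third coordinate. The law $\tilde\pi$ does not involve the second, which is a change of time scale. The two terms can thus be minimised separately subject to $\partial\rho=1$, which gives (B.2).

If the form vanishes, then $\partial\rho=0$ and $\partial\log\beta_1=-\partial\log\mu$. In a nonzero direction of this kind, (2.1) would force $\lambda_k-\mu_k$ to be constant in $k$. This is impossible, because $\lambda_1-\mu_1>-\mu_N$. ∎

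The $Q$-process is therefore a smooth family of finite ergodic chains with nonsingular information. This includes $\rho=0$, near which all rates stay positive. Such a family is locally asymptotically normal. At $\rho=0$, the Wald statistic $Z_T$ of [4, Section 6] is the standardised efficient score for $\rho$, up to $o_P(1)$.

**Proof of Theorem 5.3.** Part (i) follows from Theorem 5.2 with $l=(-\rho,1)$, Lemma B.1, and the identity
$$\frac{\eta_{0,1}^2}{l^\top\Sigma^{-1}l}=\min_a\sum_k\sigma_k^2(u_k-a)^2 .$$

For (ii), the power of the Wald test follows from Le Cam's third lemma. By contiguity, the limits $\sigma_k^2/T\to V_k$, computed at $\rho=0$, also hold under $\rho_T$.

A selection-proof test has conditional level $\alpha$. By the Neyman–Pearson lemma, its conditional power is at most that of the test which rejects for large $\sum d_kM_k$, where
$$d_k=\rho_T^{-1}\log\big(1+\rho_T(k-1)/2\big)\longrightarrow u_k .$$
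The crossing test has the same form with $d_k=u_k$.

Fix a profile, and regard $m_k$ and $\sigma_k^2$ as functions of $\rho\in[0,\rho_T]$. Since $\sum m_k=m$ is fixed, $\partial_\rho\log(\kappa\lambda_k)=u_k-\bar u$, where $\bar u$ is the $\sigma_k^2$-weighted mean of $u$. So $\partial_\rho m_k=\sigma_k^2(u_k-\bar u)$. By (A.2), the variances change only by a factor $1+o(1)$ on this interval.

For either choice of $d$, the centre $\sum d_km_k$ therefore moves by $s\sqrt T(I_\times+o(1))$. By Theorem 5.1, under both hypotheses the statistic is asymptotically normal about its centre, with variance $T(I_\times+o(1))$. Both conditional powers tend to $\Phi(s\sqrt{I_\times}-z_{1-\alpha})$ in probability. Taking expectations completes the proof. ∎

### B.2 Large populations

**Proof of Theorem 5.4.** Put $G_k=\tilde\lambda_k-\lambda_k$, and let $v=\tilde\pi/h$ be the left eigenvector of $Q^+$. Sum its eigenvalue equation over $j>k$, and use $v_{k+1}\mu_{k+1}=v_k\tilde\lambda_k$. This gives $v_kG_k=\delta\sum_{j>k}v_j$. Thus $h$ is increasing. Together with (2.1), we obtain
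$$0\le G_k\le k,\qquad \tilde\pi_kG_k\le\delta\le1. \tag{B.3}$$
Differentiating the second identity in (2.1) gives
$$(\widetilde{\mathcal L}\phi^y)_k=\tilde\lambda_k\psi^y_k-\tilde\mu_k\psi^y_{k-1}=\tilde\pi(Gy)-G_ky_k, \tag{B.4}$$
where the constant is found by averaging against $\tilde\pi$. We show in each regime that $I_Q\sim I_0$, and that $I_\times\sim I_0/2$ when $\Delta\bar J\to\infty$.

*Step 1: spectral estimates for $q>1$.* The ratio $\lambda_k/k$ is concave in $k$, so $\{k\ge1:\lambda_k\ge k\}$ is an interval $[k_-,k_+)$. Moreover, $k_+/N$ tends to a simple root in $(0,1)$ of $(1-x)(b_1+b_2x/2)=1$.

Put $\omega_k=\prod_{l=1}^{k-1}\lambda_l/l$ and $\pi_k=\omega_k/k$. The operator $-Q^+$ is self-adjoint in $\ell^2(\pi)$, with quadratic form $\sum_k\omega_k(\varphi_k-\varphi_{k-1})^2$, where $\varphi_0=0$. Let $\varphi$ be the normalised indicator of $[k_-,N]$. Its form is at most $N\omega_{k_-}/\omega_{k_+}\le e^{-cN}$. Hence $\delta\le e^{-cN}$.

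Below $k_+$, the quantity $(X-k_-)^2$ increases by at least one per jump in expectation. Above $k_+$, the same holds for $(N-X)^2$. All holding rates are at least one, so the mean hitting time of $\{0,k_+\}$ is at most $N^2$ from every state. After deleting state $k_+$, the lowest eigenvalue of $-Q^+$ is therefore at least $N^{-2}$. By Cauchy interlacing, so is the second eigenvalue of $-Q^+$.

It follows that the $Q$-process has spectral gap at least $N^{-2}/2$. It also follows that the normalised $h$ is within $e^{-cN}$ of $\varphi$ in $\ell^2(\pi)$.

Now $\tilde\pi=\pi h^2$. On $[k_-,N]$, the sequence $\omega$ is unimodal with its peak at $k_+$. For $\sqrt N\le|k-k_+|\le cN$, we have $\log(\omega_{k_+}/\omega_k)\asymp(k-k_+)^2/N$. Consequently:

- (a) If $|k-k_+|>N^{2/3}$, then $\tilde\pi_k,J_k\le e^{-cN^{1/3}}$.
- (b) If $|k-k_+|\le5N^{2/3}$, then $\tilde\pi_k\ge e^{-CN^{1/3}}$, and $h_{k+1}/h_k\to1$ uniformly.
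- (c) $J_{k_+},J_{k_++1}\ge N^{-2}$, and $\bar J\asymp N$.

*Step 2: the informations for $q>1$.* The increments of $u$ lie in $[c,1/2]$. So (c) gives, for every $y=u-a$,
$$\max_k|y_k|\le CN^2\|y\|. \tag{B.5}$$
The quantity $\|\psi^y\|^2$ is the Dirichlet form of $\phi^y$. By (B.4), the spectral gap, (B.3) and (B.5),
$$\|\psi^y\|^2\le2N^2\,\tilde\pi(G^2y^2)\le2N^4\delta\max_k y_k^2\le e^{-cN}\|y\|^2. \tag{B.6}$$
Hence $I_Q\sim I_0$ by (B.2).

If $\Delta=\infty$, then $I_\times=I_0/2$. Suppose that $\Delta$ is finite and $N\Delta\to\infty$, and let $|k-k_+|\le N^{2/3}$. By (b), on the time scale $1/N$ the $Q$-process started at $k$ or $k+1$ converges, after translation, to a symmetric simple random walk, uniformly in $k$. That walk is recurrent. So the mean number of crossings of edge $k$ within time $\Delta$ is at least some $L_N\to\infty$.

In stationarity, the mean number of crossings in $[0,2\Delta]$ is $4\Delta J_k$. The strong Markov property at the first crossing gives
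$$L_N\,\widetilde{\mathbb P}(C_{1k}\ge1)\le4\Delta J_k .$$
By (B.1), $V_k/J_k\to1/2$ uniformly on these edges. The other edges are negligible, uniformly in $a$, by (a), (B.5) and $V_k\le J_k$. Therefore $I_\times\sim I_0/2$.

*Step 3: the case $q<1$.* Here $\lambda_k\le qk$. By (2.1),
$$\tilde\mu_k=k-G_k-\delta,\qquad G_{k-1}=\frac{\lambda_{k-1}(G_k+\delta)}{k-G_k-\delta}\quad(k\ge2).$$
Choose $A$ with $q(A+1)<A$. For $k$ above a fixed threshold, $G_k\le A$ implies $G_{k-1}\le A$. Since $G_N=0$ and $G_k\le k$, the $G_k$ are bounded uniformly in $k$ and $N$.

It follows that $\tilde\mu_{k+1}\ge c(k+1)$, where for bounded $k$ we use the product identity in (2.1). Hence, for some $q'<1$,
$$\tilde\pi_j/\tilde\pi_k\le C(q')^{j-k},\qquad j\ge k. \tag{B.7}$$
The same bound holds for $v$, since $h$ is increasing.

The identity $\sum_k v_k(k-\lambda_k)=\delta\sum_k kv_k$ now gives $\delta\to1-b_1$. Solving the eigenvalue equation upwards gives $h_k/h_1\to k$. For each fixed $k$, therefore,
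$$\tilde\lambda_k\to b_1(k+1),\qquad \tilde\mu_k\to k-1,\qquad G_k\to b_1,\qquad u_k\to(k-1)/2 .$$
Both $\bar J$ and the $\tilde\pi$-mean of $k-1$ tend to $2b_1/(1-b_1)$.

Since $\tilde\mu_1=0$, equation (B.4) determines $\psi^y$ recursively. Substituting the limits gives
$$\psi^1_k\to0,\qquad \psi^u_k\to\frac{b_1}{2(1-b_1)} .$$
Summing (B.4) gives $J_k\psi_k^y=\sum_{j>k}\tilde\pi_j\big(G_jy_j-\tilde\pi(Gy)\big)$. Together with (B.7) and $J_k=\tilde\pi_{k+1}\tilde\mu_{k+1}$, this shows that $\psi^1$ and $\psi^u$ are uniformly bounded.

Dominated convergence now applies to the coefficients of the quadratic in $a$ in (B.2). The limit of $\psi^u$ is constant in $k$, so it is absorbed into $a$. Thus $I_Q$ and $I_0$ have the same positive limit. If $\Delta\to\infty$, then (B.1) and dominated convergence give $I_\times\sim I_0/2$.

*Step 4: short blocks.* Crossings of an edge alternate in direction. So $M_{1k}$ is at most the number of births from $k$ in the block that are followed by another jump within time $\Delta$. The holding rate at $k+1$ is at most $(1+q)(k+1)$. Hence $V_k\le Ck\Delta J_k$.

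Use $k\le N\le C\bar J$ when $q>1$, and (B.7) when $q<1$. In both cases $I_\times\le C\Delta\bar J\,I_0$. Since $I_Q\ge I_0/2$, the ratio $I_\times/I_Q$ tends to zero when $\Delta\bar J\to0$. ∎

**Proof of Proposition 5.5.** Take $n=\lceil k_++4N^{2/3}\rceil$ and $F=\mathbf 1_{[n,N]}$. Let $\Theta$ solve $-\widetilde{\mathcal L}\Theta=F-\tilde\pi(F)$. Then
$$Y_T=T^{-1/2}\int_0^T\big(F(X_t)-\tilde\pi(F)\big)\,dt$$
is the normalised Dynkin martingale of $\Theta$, up to $o(1)$.

Let $\partial$ denote differentiation in the minimising direction of (B.2). By the martingale central limit theorem, $(Z_T,Y_T)$ has a centred normal limit with covariance
$$I_Q^{-1/2}\,\tilde\pi(\partial\widetilde{\mathcal L})\Theta=I_Q^{-1/2}(\partial\tilde\pi)(F)=I_Q^{-1/2}\operatorname{Cov}_{\tilde\pi}(\partial\log\tilde\pi,F).$$
If this covariance is positive, then the limit of $\widetilde{\mathbb P}(Z_T>z_{1-\alpha}\mid Y_T>x)$ tends to one as $x\to\infty$. It remains to check the sign.

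The increments of $\partial\log\tilde\pi$ are $u_k-a+2\psi_k^{u-a}$, where $a$ is the minimiser and $u_k=(k-1)/2$. Hence, with $\bar k=2a+3/2$,
$$\partial\log\tilde\pi_k=\tfrac14(k-\bar k)^2+2\phi_k^{u-a}+\text{const}.$$
By (B.6), $a$ is within $o(1)$ of the $J$-weighted mean of $u$. So (a) gives $|\bar k-k_+|\le N^{2/3}+1$.

The $\tilde\pi$-mean of $(k-\bar k)^2$ is then at most $5N^{4/3}$, whereas $(k-\bar k)^2\ge8N^{4/3}$ for $k\ge n$. By (B.6) and the spectral gap, $\operatorname{Var}_{\tilde\pi}\phi^{u-a}\le e^{-cN}$. Therefore
$$\operatorname{Cov}_{\tilde\pi}(\partial\log\tilde\pi,F)\ge\tfrac34N^{4/3}\tilde\pi_n-e^{-cN},$$
which is positive for large $N$ by (b). ∎
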